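# On Random Network Distillation in Reinforcement Learning: The Regret of a Frozen Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random network distillation (RND) is among the most widely used exploration methods in deep reinforcement learning. It trains a predictor to imitate a frozen random network and pays the agent the squared prediction error. To our knowledge, no regret bound is known for this bonus, even in linear bandits. We determine its regret exponents in the kernel regime. Over $T$ episodes of a Markov decision process with a finite-rank or rapidly decaying kernel, least-squares value iteration with the RND bonus has regret $\tilde O(T^{3/4})$ when the predictor takes one gradient step per sample. With $J$ predictors fitted to all past data under $J$ weight decays, the regret is $\tilde O(T^{(J+1)/(2J+1)})$. Thus one weight decay gives $T^{2/3}$, and logarithmically many give $\sqrt T$. Each exponent is tight, already in a four-dimensional bandit, for every monotone way of combining prediction errors with estimated values. The $T^{3/4}$ bound extends to independently initialized two-layer networks of polynomial width with both layers trained. The upper bounds build on the covering argument of Yang, Jin, Wang, Wang and Jordan for kernel confidence bonuses.

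## 1 Introduction

Provable exploration with function approximation usually relies on an upper confidence bound (UCB) built from an inverse covariance operator (Jin et al., 2020; Yang et al., 2020). This operator is expensive for large models, and practitioners often use random network distillation instead (Burda et al., 2019). A *target* network is drawn at random and frozen. A *predictor* is trained to reproduce its outputs on the visited inputs, and its squared error is added to the reward. RND became known through its results on Montezuma's Revenge and remains a component of current systems for hard exploration (Mhammedi and Cohan, 2026).

Three features separate RND from the bonuses that theory has handled. First, its labels are noiseless, so its error is not a confidence width. Along a direction observed $n$ times, the UCB variance decays like $1/n$. The RND error decays like $1/n^2$ under weight decay, and exponentially under gradient descent. Second, the target is drawn only once, so all later data depend on it. Third, the bonus enters the regression targets of value iteration, which therefore depend on the whole history. This leads to the following question.

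> **Does the prediction error on a frozen random network yield provably efficient exploration, and if so, at what rate?**

We show that it does, and that the rate is determined by how the predictor is trained. Table 1 lists the results.

| Training of the predictor | Upper bound | Lower bound |
|---|---|---|
| one gradient step per sample | $\tilde O(T^{3/4})$ | $\Omega(T^{3/4})$, for any number of predictors |
| all past data, one weight decay | $\tilde O(T^{2/3})$ | $\Omega(T^{2/3})$ |
| all past data, $J$ weight decays | $\tilde O(T^{(J+1)/(2J+1)})$ | $\Omega(T^{(J+1)/(2J+1)})$ |
| all past data, $\lceil\log T\rceil$ weight decays | $\tilde O(\sqrt T)$ | $\Omega(\log T/\log\log T)$ decays are needed |

*Table 1: Dependence of the regret on the number of episodes $T$. The upper bounds hold for kernels with finite or exponentially decaying spectrum. The lower bounds hold for the linear kernel on $\mathbb R^4$ with two actions. For every kernel whose Gaussian process is continuous, the regret is $o(T)$.*

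Our starting point is an idea of Yang et al. (2020). To control data-dependent value functions, they cover all UCB bonuses in the supremum norm, by truncating the feature map to a few coordinates and placing a net on the resulting small matrices. Their argument uses only that the squared bonus is a quadratic form of bounded operator norm. It does not need that form to be an inverse covariance. We show that the RND error is, up to a negligible remainder, such a form. The same truncation also shows that one draw of the target works for all data sets at once. This removes the second and third difficulties. The first has a real cost, which we compute through a deterministic comparison of RND errors with posterior variances and through matching hard instances.

**Related Work.** The analyses of RND that we know of concern training data that do not depend on the target. Ciosek et al. (2020) show that the error of fitting a random prior network is, on average, a conservative estimate of uncertainty. The closest work is Zanger et al. (2026). At infinite width and for a fixed training set, they identify the converged RND error with the variance of an ensemble. With a modified target, following He et al. (2020), they identify it with a noiseless posterior variance. Yu et al. (2026) analyze an RND penalty for best-of-$N$ selection in a linear model. None of these works treats online exploration.

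Regret bounds are known for methods that attach independent noise to each observation, which restores the $1/n$ decay. These include the algorithm of Ishfaq et al. (2021), the bonus that Ash et al. (2022) proposed as a principled alternative to RND, and ensemble sampling (Janz et al., 2024, 2026; Hwang and Oh, 2026). RND has no such noise, and our lower bounds show that their $\sqrt T$ rates do not carry over to it.

We use a large ridge parameter to absorb the statistical error, a device related to that of Whitehouse et al. (2023). Our treatment of gradient steps uses the energy identities of Cesa-Bianchi et al. (1996). Minimax rates for Sobolev kernels are attained by other algorithms (Hu and Simchi-Levi, 2026). We do not claim optimal dependence on the kernel or the horizon.

## 2 Background

### 2.1 Episodic Markov Decision Processes

Let $\mathcal S$ be a compact metric state space, $\mathcal A$ a finite action set, and $\mathcal Z=\mathcal S\times\mathcal A$. There are $T$ episodes of $H$ steps. The environment chooses the initial state $x_1^t$ of episode $t$. It may use the entire past, including the agent's random initialization.

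At step $h$ the agent plays $a_h^t$ and observes a reward $r_h^t\in[-1,1]$ and a state $x_{h+1}^t$. Their joint conditional law depends only on $h$ and $z_h^t=(x_h^t,a_h^t)$. Write $r_h$ for the mean reward, $\mathbb P_h$ for the transition kernel, and $\mathbb T_hV=r_h+\mathbb P_hV$. With $V^\pi_h$ and $V_h^\star$ the usual value functions and $\pi^t$ the policy of episode $t$,
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big[V_1^\star(x_1^t)-V_1^{\pi^t}(x_1^t)\big].$$
We write $\mathrm{clip}_h$ for projection onto $[-(H-h+1),\,H-h+1]$. The letters $C$ and $c$ denote absolute constants.

### 2.2 Reproducing Kernel Hilbert Spaces

A wide network is drawn according to one kernel and trained according to another, so we use two. The *predictor kernel* $K$ has reproducing kernel Hilbert space (RKHS) $\mathcal H$ and feature map $\phi$, and satisfies $K(z,z)\le1$. The *target kernel* $K_0$ has RKHS $\mathcal H_0$ and feature map $\psi$. We assume that $K-K_0$ is positive semidefinite. Equivalently, $\psi=L\phi$ for a linear map $L:\mathcal H\to\mathcal H_0$ with $\|L\|\le1$.

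The maximal information gain is
$$\Gamma_K(T,\mu)=\sup_{z^1,\dots,z^T}\tfrac12\log\det\big(I+[K(z^s,z^{s'})]_{s,s'}/\mu\big).$$
For an orthogonal projection $\Pi$ on $\mathcal H$, let $\xi_\Pi$ be the centered Gaussian process with covariance $\langle(I-\Pi)\phi(z),(I-\Pi)\phi(z')\rangle$. The *truncation error* at rank $D$ is
$$\tau_D=\inf_{\mathrm{rank}\,\Pi\le D}\big(\mathbb E\|\xi_\Pi\|_\infty^2\big)^{1/2}.$$
Note that $\|(I-\Pi)\phi(z)\|^2\le\mathbb E\|\xi_\Pi\|_\infty^2$ for every $z$.

### 2.3 Overparameterized Neural Networks

In the neural setting, $\mathcal Z$ is a subset of the unit sphere in $\mathbb R^d$, with $d$ fixed. A network of width $M$ with $m$ outputs is
$$f(z;\vartheta)=\frac1{\sqrt M}\sum_{k=1}^MU_k\,\mathrm{act}(W_k^\top z),\qquad\vartheta=(U_k,W_k)_{k\le M}.$$
It is initialized with independent $U_k\sim N(0,I_m)$ and $W_k\sim N(0,I_d/d)$. The activation is twice continuously differentiable, with $|\mathrm{act}|,|\mathrm{act}'|,|\mathrm{act}''|\le1/\sqrt2$. Its covariance kernel and its neural tangent kernel (Jacot et al., 2018) are
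$$K_0(z,z')=\mathbb E[\mathrm{act}(W^\top z)\,\mathrm{act}(W^\top z')],\qquad K(z,z')=K_0(z,z')+z^\top z'\,\mathbb E[\mathrm{act}'(W^\top z)\,\mathrm{act}'(W^\top z')].\tag{2.1}$$
They satisfy the conditions of §2.2.

## 3 Value Iteration with a Distillation Bonus

Algorithm 1 is least-squares value iteration with a distillation error $\mathcal E_h^t$ as its bonus.

> **Algorithm 1: Distillation Value Iteration (DVI)**
>
> **Input:** ridge parameter $\mu$ and bonus scale $\beta$. Draw the target once.
>
> For $t=1,\dots,T$:
> 1. Set $V_{H+1}^t=0$. For $h=H,\dots,1$, compute
> $$\hat Q_h^t=\arg\min_{f\in\mathcal H_0}\sum_{s<t}\big[r_h^s+V_{h+1}^t(x_{h+1}^s)-f(z_h^s)\big]^2+\mu\|f\|_{\mathcal H_0}^2,$$
> $$Q_h^t=\mathrm{clip}_h(\hat Q_h^t+\beta\mathcal E_h^t),\qquad V_h^t=\max_aQ_h^t(\cdot,a).$$
> 2. For $h=1,\dots,H$, play $a_h^t\in\arg\max_a(\hat Q_h^t+\beta\mathcal E_h^t)(x_h^t,a)$.
> 3. For each $h$, give $z_h^t$ to the predictors of step $h$.

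It remains to define the error. Each step $h$ has its own predictors, and we omit this index.

### 3.1 The Kernel Setting

The target $g:\mathcal Z\to\mathbb R^m$ has independent coordinates, each a centered Gaussian process with covariance $K_0/m$. We consider two training rules.

**Stochastic gradient descent (SGD).** Start from $p^1=0$ and set
$$p^{t+1}=p^t+\eta K(\cdot,z^t)\big[g(z^t)-p^t(z^t)\big],\qquad\mathcal E^t(z)=\|g(z)-p^t(z)\|^2.\tag{3.1}$$
For this rule we put $J=1$ and $c_1=1$.

**Weight decay.** Given decays $\lambda_1,\dots,\lambda_J>0$ and weights $c_1,\dots,c_J>0$, set
$$p_j^t=\arg\min_{p\in\mathcal H^m}\sum_{s<t}\|g(z^s)-p(z^s)\|^2+\lambda_j\|p\|^2,\qquad\mathcal E^t(z)=\sum_{j=1}^Jc_j\|g(z)-p_j^t(z)\|^2.\tag{3.2}$$
For this rule we require $K_0=K$. This holds, for example, when target and predictors are linear heads on common frozen features.

### 3.2 The Neural Setting

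Draw two independent initializations, $\vartheta^\star$ for the target and $\vartheta^1$ for the predictor. Obtain $\vartheta^{t+1}$ from $\vartheta^t$ by one gradient step of size $\eta$, in both layers, on the loss $\frac12\|f(z^t;\vartheta)-f(z^t;\vartheta^\star)\|^2$. In place of $\mathcal E^t$, use
$$\tilde{\mathcal E}^t(z)=\frac1{2m}\|f(z;\vartheta^\star)-f(z;\vartheta^t)\|^2.\tag{3.3}$$
This is the bonus of Burda et al. (2019), applied to state-action pairs and trained by plain SGD. Values are still fitted by kernel ridge regression with $K_0$.

## 4 Main Results

### 4.1 Regret in the Kernel Setting

We use the closure assumption of Yang et al. (2020), stated for signed rewards.

**Assumption 4.1.** There is a known $B\ge H$ such that $\|\mathbb T_hV\|_{\mathcal H_0}\le B$ for every $h$ and every measurable $V$ with $\|V\|_\infty\le H-h$.

Linear MDPs (Jin et al., 2020) are a special case. The second assumption says that the random functions are continuous.

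**Assumption 4.2.** The centered Gaussian processes with covariances $K$ and $K_0$ have continuous sample paths.

Fix $\mu\ge1$ and $\Gamma\ge\max\{1,\Gamma_K(T,\mu)\}$ with $\mu\Gamma\le T$. Put $\alpha=1/4$ for SGD and $\alpha=J/(2J+1)$ for weight decay. The remaining parameters are
$$\kappa=\frac T\mu,\qquad\omega=\Big(\frac\Gamma\kappa\Big)^{\alpha},\qquad\beta=\frac B\omega,\qquad\eta=\frac{\omega^2}\mu,$$
$$q=\Big(\frac\kappa\Gamma\Big)^{1/(2J+1)},\qquad\lambda_j=\mu q^{2j-1},\qquad c_j=q^{2-2j}.\tag{4.1}$$

**Theorem 4.3.** Let Assumptions 4.1 and 4.2 hold, and let $\delta\in(0,1)$. Suppose that some integer $D\ge1$ satisfies
$$\tau_D<\frac1{25J\kappa^{3/2}},\qquad\mu\ge2\Gamma+4D^2\log(10J\kappa)+2\log\frac{3H}\delta,\qquad m\ge16D+32\log\frac9\delta.\tag{4.2}$$
Then, with probability at least $1-\delta$, DVI with the parameters (4.1) satisfies
$$\mathrm{Regret}(T)\le C\,JBH\,(\mu\Gamma)^\alpha\,T^{1-\alpha}.\tag{4.3}$$

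The term $D^2\log(10J\kappa)$ is, up to a constant, a log-covering number of the value functions. The restriction $\mu\Gamma\le T$ costs nothing, since (4.3) is trivial otherwise. For $J=\lceil\log T\rceil$, the bound is $O(BH\sqrt{\mu\Gamma T}\log T)$. Up to the last factor, this has the form of the UCB bound of Yang et al. (2020).

**Corollary 4.4.** Let Assumptions 4.1 and 4.2 hold. With suitable $\mu$, $\Gamma$ and $m$, the following bounds hold with probability at least $1-\delta$.

1. If $K$ has rank $d$, then $m=O(d+\log(2/\delta))$ outputs give regret $\tilde O(JBH\,d^{3\alpha}T^{1-\alpha})$.
2. If $\tau_D\le C_1\exp(-C_2D^\gamma)$ for positive constants $C_1,C_2,\gamma$, then polylogarithmically many outputs give regret $\tilde O(JBH\,T^{1-\alpha})$.
3. For every $K$, and fixed $J,B,H,\delta$, the regret is $o(T)$.

Case 2 includes the kernels with exponential eigenvalue decay of Yang et al. (2020), such as the squared exponential kernel on a sphere. Case 3 includes all Matérn kernels.

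### 4.2 Regret in the Neural Setting

**Theorem 4.5.** Let $K_0$ and $K$ be given by (2.1). Suppose that Assumption 4.1 holds, and that (4.2) holds with $J=1$. Use the SGD parameters in (4.1). If $M$ exceeds a polynomial in $T$, $m$ and $1/\delta$ that depends only on $d$, then DVI with the bonus (3.3) satisfies, with probability at least $1-2\delta$,
$$\mathrm{Regret}(T)\le C\,BH\,(\mu\Gamma)^{1/4}T^{3/4}.$$

For example, $\mathrm{act}(u)=\sin(u+\pi/4)/\sqrt2$ falls under case 2 of Corollary 4.4 (see Appendix A). It gives regret $\tilde O(BH\,T^{3/4})$ with polylogarithmically many outputs.

### 4.3 Matching Lower Bounds

The hard instances are *two-action linear bandits*. Here $H=1$, a state is a pair $x=(x_1,x_2)$ of vectors in the unit ball of $\mathbb R^d$, and $\phi(x,a)=\psi(x,a)=x_a$. The mean reward is $\langle\theta,x_a\rangle$ with $\|\theta\|\le1$. Case 1 of Corollary 4.4 applies with $B=1$.

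Implementations of RND rescale and transform the error in many ways. The next definition allows for this.

**Definition 4.6.** Consider an agent that keeps a ridge estimate of the reward, with any positive ridge parameters, and a family of predictors trained on the pairs it has played. The agent is *monotone* if it never plays an action when the other action has a strictly larger estimated reward and a strictly larger error for every predictor.

DVI is monotone. It stays monotone under any nondecreasing transformation of the errors, even one that depends on the history or on the instance.

**Theorem 4.7.** Let $d=4$ and $m\ge100$. In each case below there is a two-action linear bandit, with a deterministic sequence of states, on which the bound holds with probability at least $1/10$.

1. Let $T\ge25$. Every monotone agent with any number of SGD predictors, each with its own nonincreasing step sizes in $(0,1]$, has $\mathrm{Regret}(T)\ge c\,T^{3/4}$.
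2. Let $\lambda_1,\dots,\lambda_J>0$ be given and $T\ge2^{4J+2}$. Every monotone agent whose predictors use these weight decays has $\mathrm{Regret}(T)\ge c\,T^{(J+1)/(2J+1)}$.

So extra learning rates never improve the exponent, while each extra weight decay does. By part 2, regret $\sqrt T\,\mathrm{polylog}\,T$ requires $J=\Omega(\log T/\log\log T)$.

The number of outputs in case 1 of Corollary 4.4 is also of the right order in our model, where initial states may depend on the target. Janz et al. (2024) prove a related bound on ensemble sizes.

**Proposition 4.8.** If $1\le m\le d/2$, an environment that knows the target can force $\mathbb E\,\mathrm{Regret}(T)\ge3(T-1)/8$ on every monotone agent, under either training rule.

## 5 Proofs of the Main Results

The supporting lemmas are proved in Appendix B.

### 5.1 Proof of Theorem 4.3

For later use, we let the algorithm replace $\mathcal E_h^t$ by any measurable $\tilde{\mathcal E}_h^t\ge0$ that is determined before episode $t$. We show that, outside an event of probability $\delta$, the bound (4.3) holds whenever
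$$\|\tilde{\mathcal E}_h^t-\mathcal E_h^t\|_\infty\le1/\kappa\quad\text{for all }t,h.\tag{5.1}$$
By (4.1),
$$\kappa^{-1/2}\le\omega\le1,\qquad\beta\le B\sqrt\kappa,\qquad\eta\le1/\mu,\qquad\lambda_j\ge\mu,\qquad c_j\le1.$$

The first three lemmas concern an arbitrary sequence $z^1,\dots,z^T$. Write $\phi_s=\phi(z^s)$, $\psi_s=\psi(z^s)$ and $\Sigma^t=\sum_{s<t}\phi_s\phi_s^\top$. The *residual operators* for SGD and for weight decay are, respectively,
$$R_1^t=(I-\eta\phi_1\phi_1^\top)\cdots(I-\eta\phi_{t-1}\phi_{t-1}^\top),\qquad R_j^t=\lambda_j(\Sigma^t+\lambda_jI)^{-1}.\tag{5.2}$$
They have norm at most one.

**Lemma 5.1 (Residuals).** For each predictor $j$ and all $t,z$, there is $a\in\mathbb R^{t-1}$ such that, for every function $g$,
$$p_j^t(z)=\sum_{s<t}a_sg(z^s),\qquad R_j^t\phi(z)=\phi(z)-\sum_{s<t}a_s\phi_s.$$
Moreover, $\|a\|^2\le\eta$ for SGD and $\|a\|^2\le1/\lambda_j$ for weight decay. The two identities also hold for SGD with varying step sizes, with $\eta_s$ in the $s$-th factor of (5.2).

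Let $\Lambda^t=\mu I+\sum_{s<t}\psi_s\psi_s^\top$. Define the posterior variance and two errors that do not involve the target:
$$\sigma^t(z)^2=\mu\|\psi(z)\|^2_{(\Lambda^t)^{-1}},\qquad F^t(z)=\sum_jc_j\|LR_j^t\phi(z)\|^2,\qquad\bar F^t(z)=\sum_jc_j\|R_j^t\phi(z)\|^2.$$
The next lemma says that these errors are large enough for optimism and small on average along the trajectory. The exponents come from this balance.

**Lemma 5.2 (Comparison).** We have $\sigma^t(z)^2\le4F^t(z)+\omega^2$ for all $t,z$, and $\sum_{t\le T}\bar F^t(z^t)\le16JT\omega^2$.

By (4.2), we can fix a projection $\Pi$ of rank at most $D$ with
$$\tau:=(\mathbb E\|\xi_\Pi\|_\infty^2)^{1/2}\le(25J\kappa^{3/2})^{-1}.$$

**Lemma 5.3 (One Target for All Data Sets).** With probability at least $1-\delta/3$ over $g$, the following hold for all sequences $z^1,\dots,z^T$ and all $t\le T$.

1. $F^t\le8\mathcal E^t+1/\kappa$ and $\mathcal E^t\le\frac92\bar F^t+1/\kappa$ on $\mathcal Z$.
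2. There is an operator $\Upsilon$ on $\Pi\mathcal H$ with $\|\Upsilon\|\le9J/4$ such that $|\mathcal E^t(z)-\langle\Pi\phi(z),\Upsilon\Pi\phi(z)\rangle|\le1/\kappa$ for all $z$.

Part 2 brings the value functions of DVI within reach of the covering argument of Yang et al. (2020). We now restore the index $h$.

**Lemma 5.4 (Uniform Concentration).** Outside an event of probability $\delta/3$, the conclusions of Lemma 5.3 together with (5.1) imply
$$|\hat Q_h^t(z)-\mathbb T_hV_{h+1}^t(z)|\le10B\,\sigma_h^t(z)\quad\text{for all }t,h,z.$$

Assume (5.1) and the conclusions of both lemmas. Since $1/\kappa\le\omega^2$, Lemmas 5.2 and 5.3 give $(\sigma_h^t)^2\le32\tilde{\mathcal E}_h^t+37\omega^2$. From $10\sigma\le\sigma^2/(32\omega)+800\omega$ we get
$$|\hat Q_h^t-\mathbb T_hV_{h+1}^t|\le\beta\tilde{\mathcal E}_h^t+802B\omega.$$
The function $\mathbb T_hV_{h+1}^t$ takes values in the range of $\mathrm{clip}_h$. Hence
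$$-802B\omega\le Q_h^t-\mathbb T_hV_{h+1}^t\le2\beta\tilde{\mathcal E}_h^t+802B\omega.\tag{5.3}$$
The left inequality and backward induction on $h$ yield $V_1^\star\le V_1^t+802BH\omega$.

The action $a_h^t$ maximizes $Q_h^t(x_h^t,\cdot)$, so
$$(V_1^t-V_1^{\pi^t})(x_1^t)=\sum_{h=1}^H(Q_h^t-\mathbb T_hV_{h+1}^t)(z_h^t)+\sum_{h=1}^H\zeta_h^t,$$
where $\zeta_h^t=\mathbb P_h(V_{h+1}^t-V_{h+1}^{\pi^t})(z_h^t)-(V_{h+1}^t-V_{h+1}^{\pi^t})(x_{h+1}^t)$. These are martingale differences bounded by $4H$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/3$ their sum is at most
$$4H\sqrt{2TH\log(3/\delta)}\le4H\sqrt{TH\mu}\le4BHT\omega.$$
Finally, Lemmas 5.2 and 5.3 give $\sum_t\tilde{\mathcal E}_h^t(z_h^t)\le72JT\omega^2+2T/\kappa\le74JT\omega^2$ for each $h$. Together with (5.3),
$$\mathrm{Regret}(T)\le(1608+148J)\,BHT\omega.$$
Since $T\omega=(\mu\Gamma)^\alpha T^{1-\alpha}$, this is (4.3). ∎

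### 5.2 Proof of Theorem 4.5

The kernel $K$ has the feature map $z\mapsto(\mathrm{act}(W^\top z),\mathrm{act}'(W^\top z)z)$ with values in $L^2$, and this map is Lipschitz. So Assumption 4.2 holds by Dudley's theorem.

**Lemma 5.5 (Linearization).** If $M$ exceeds a polynomial in $T$, $m$ and $1/\delta$ depending only on $d$, then $(\vartheta^\star,\vartheta^1)$ can be coupled with the target $g$ of §3.1 so that the following holds with probability at least $1-\delta$. For all input sequences and all $t\le T$, the errors (3.1) and (3.3) satisfy $\|\tilde{\mathcal E}^t-\mathcal E^t\|_\infty\le1/T$.

The coupling is made before the first episode, so the martingale arguments of §5.1 are unaffected. The lemma gives (5.1), and the theorem follows. ∎

### 5.3 Proof of Theorem 4.7

We build a decoy action whose errors exceed those of a better action however often the decoy is played. We identify each action with its feature vector. To *force* $v$ means to present the state $(v,v)$. Let $e_1,\dots,e_4$ be the standard basis.

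**The common construction.** The target is $g(v)=Gv$, where $G\in\mathbb R^{m\times4}$ has independent $N(0,1/m)$ entries. By Lemma 5.1, a predictor with residual operator $R$ has error $\|GRv\|^2$ at $v$. By (B.1) with $u=3$, all singular values of $G$ lie in $[1/2,3/2]$ with probability at least $0.97$. On this event, $\|Rv\|>3\|Rv'\|$ implies that the error at $v$ exceeds the error at $v'$.

Each instance has an integer $n$, vectors $w,\theta\in\mathrm{span}(e_1,e_2)$ with $\langle\theta,w\rangle=\Delta:=1/(8\sqrt n)$, a positive multiple $v^\star$ of $w$, and vectors $v_\pm\in\mathrm{span}(e_3,e_4)$. The reward of $w$ is $\pm1$ with mean $\Delta$. All other rewards equal their means.

An opening stage of at most $T/2$ episodes forces $w$ exactly $n$ times, possibly after forcing a vector of zero reward in $\mathrm{span}(e_1,e_2)$. The final stage alternates between the *choice state* $(v^\star,v_+)$ and forcing $v_-$, starting with the former. There are at least $T/4$ choice states.

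Let $Y$ be the sum of the $n$ rewards of $w$. For fair signs, $\Pr(Y<0)\ge1/4$. The Kullback–Leibler divergence from fair signs is at most $n\Delta^2$, so Pinsker's inequality gives $\Pr(Y<0)\ge1/8$ in our instance. This event is independent of $G$, so both events hold with probability at least $1/10$. Assume that they do.

Consider a choice state, and suppose the agent chose $v_+$ at all earlier ones. The data covariance $\Sigma$ is block diagonal with respect to the two planes. For any ridge parameter $\mu'>0$, the estimate of $\theta$ is $Y(\Sigma+\mu'I)^{-1}w$. So the estimated reward is zero at $v_+$ and negative at $v^\star$. If, in addition,
$$\|Rv_+\|>3\|Rv^\star\|\quad\text{for every predictor},\tag{5.4}$$
then a monotone agent chooses $v_+$ again. By induction, its regret is at least $(T/4)\langle\theta,v^\star\rangle$. It remains to choose the vectors and verify (5.4).

**Case 1: SGD.** Let $n=\lceil\sqrt T\rceil$, $\rho=n^{-1/2}$ and $N=\lfloor T/4\rfloor$, and set
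$$\theta=\frac{e_2}4,\qquad w=\frac{e_1+\rho e_2}2,\qquad v^\star=\frac w{32},\qquad v_\pm=\frac{e_3\pm\rho e_4}8.$$
The opening stage forces $e_1$ for $N$ episodes and then $w$ for $n$ episodes. Note that $N+n\le T/2$.

Fix a predictor, and let $\eta$ be its step size in the first episode of the final stage. Earlier steps are at least $\eta$ and later steps at most $\eta$. In (5.2), the most recent factor acts first. The factors of the final stage fix $w$. The next $n$ factors multiply $w$ by at most $e^{-\eta n/4}$. The last $N$ factors multiply the first coordinate by at most $e^{-\eta N}$. Hence
$$\|Rv^\star\|\le X/64,\qquad X:=e^{-\eta N}+\rho e^{-\eta n/4}.$$

**Lemma 5.6 (Persistence of the Decoy).** At the choice state under consideration, $\|Rv_+\|\ge\frac18e^{-1/32}\max\{e^{-\eta N},\rho e^{-\eta n/4}\}$.

Thus $\|Rv_+\|\ge e^{-1/32}X/16>3X/64$, which is (5.4). The gap is $\langle\theta,v^\star\rangle=\rho/256\ge cT^{-1/4}$. This proves part 1.

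**Case 2: Weight decay.** Let $\nu=T^{1/(4J+2)}\ge2$. The $J+1$ open intervals $(\nu^{4k-2},\nu^{4k+2})$, $k=0,\dots,J$, are disjoint. So one of them, say $(\ell,u)$, contains no $\lambda_j$. Set
$$n=\lceil\sqrt{u\ell}\,\rceil,\qquad a=\tfrac12\sqrt{u/T},\qquad b=\tfrac12\sqrt{\ell/T},$$
$$\theta=\Delta e_1,\qquad w=e_1,\qquad v^\star=\tfrac a6e_1,\qquad v_\pm=ae_3\pm be_4.$$
We have $u\le T$ and $1\le\sqrt{u\ell}\le T/4$, so $n\le2\sqrt{u\ell}\le T/2$. The opening stage forces only $w$.

At the choice state that follows $i$ completed pairs, $\Sigma=\mathrm{diag}(n,0,2ia^2,2ib^2)$, with $2ia^2\le u/4$ and $2ib^2\le\ell/4$. For a decay $\lambda\ge u$, the third coordinate gives
$$\|Rv_+\|\ge\tfrac45a>\tfrac12a\ge3\|Rv^\star\|.$$
For a decay $\lambda\le\ell$, the fourth coordinate gives
$$\|Rv_+\|\ge\frac45\cdot\frac{b\lambda}\ell=\frac45\cdot\frac{a\lambda}{\sqrt{u\ell}}>\frac{a\lambda}{2n}\ge3\|Rv^\star\|.$$
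So (5.4) holds. The gap is $a\Delta/6\ge cT^{-1/2}(u/\ell)^{1/4}=c\,\nu T^{-1/2}$. Since $\nu\sqrt T=T^{(J+1)/(2J+1)}$, part 2 follows. ∎

### 5.4 Proof of Proposition 4.8

Write the target as $v\mapsto Gv$ with $G\in\mathbb R^{m\times d}$, and fix a unit vector $\theta$. Let $v$ be the projection of $\theta$ onto $\ker G$, and let $w=\theta-v$. Almost surely $Gw\ne0$. Use noiseless rewards, force $w/4$ once, and then always present $(v,w/4)$.

As long as only $w/4$ has been played, its estimated reward and all its errors are positive, while those of $v$ are zero. So a monotone agent never plays $v$. Its regret per episode is $\|v\|^2-\|w\|^2/4$, whose mean is $1-5m/(4d)\ge3/8$. ∎

## 6 Conclusions

In the kernel regime, a frozen random target supports provably efficient exploration, and the training rule determines the exponent of the regret. One pass of SGD gives $3/4$. Fitting all past data with $J$ weight decays gives $(J+1)/(2J+1)$. No monotone reshaping of the bonus improves these exponents.

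Our neural result does not cover feature learning or adaptive optimizers. Our lower bounds use a prescribed sequence of initial states, and they do not cover agents that add a separate mechanism such as $\epsilon$-greedy exploration. Whether RND attains better exponents with i.i.d. initial states remains open.

## Appendix A. Proof of Corollary 4.4

The standard facts on Gaussian processes used in the appendices can be found in Ledoux and Talagrand (1991).

Split a Gram matrix as $A+A'$, according to the features $\Pi\phi$ and $(I-\Pi)\phi$. Since $\log\det(I+(A+A')/\mu)\le\log\det(I+A/\mu)+\mathrm{tr}A'/\mu$, every $D$ satisfies
$$\Gamma_K(T,\mu)\le\tfrac D2\log(1+\kappa)+\tfrac12\kappa\tau_D^2.\tag{A.1}$$

**Cases 1 and 2.** Take $D=d$ in case 1 and $D=O(\log^{1/\gamma}(2JT))$ in case 2, so that $\tau_D<(25JT^{3/2})^{-1}$. By (A.1), the choice $\Gamma=1+D\log(1+T)$ is admissible for every $\mu\ge1$. Set $\mu=2\Gamma+4D^2\log(10JT)+2\log(3H/\delta)$. Then $\mu\Gamma=\tilde O(D^3)$. If $\mu\Gamma\le T$, apply Theorem 4.3. Otherwise, use $\mathrm{Regret}(T)\le2HT$.

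**Case 3.** The expansion of a continuous Gaussian process along an orthonormal basis of its RKHS converges uniformly, almost surely and in mean square. Hence $\tau_D\to0$. Let $\Gamma(\kappa)$ be one plus the infimum over $D$ of the right side of (A.1). Then $\Gamma(\kappa)/\kappa\to0$ as $\kappa\to\infty$.

Fix a large $\kappa$, and choose $D$ and $m$ to satisfy the first and third conditions in (4.2). For all large $T$, the choice $\mu=T/\kappa$ satisfies the second. Theorem 4.3 then gives $\mathrm{Regret}(T)/T\le CJBH(\Gamma(\kappa)/\kappa)^\alpha$. Now let $\kappa$ grow sufficiently slowly with $T$. ∎

**Examples.** If $K$ has Mercer eigenvalues $\varsigma_i$ and eigenfunctions $\chi_i$, then $\tau_D\le\sum_{i>D}\sqrt{\varsigma_i}\|\chi_i\|_\infty$. The exponential decay condition of Yang et al. (2020) requires $\varsigma_i\le C_1e^{-C_2i^\gamma}$ and $\sup_i\varsigma_i^{b}\|\chi_i\|_\infty<\infty$ for some $b<1/2$. It therefore implies case 2.

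For $\mathrm{act}(u)=\sin(u+\pi/4)/\sqrt2$, a Gaussian integral gives $K_0=\frac14e^{(z^\top z'-1)/d}$ and $K=(1+z^\top z')K_0$. Thus $K=\sum_kb_k(z^\top z')^k$ with $0\le b_k\le(k+1)/k!$. Keeping the features $\sqrt{b_k}\,z^{\otimes k}$ with $k\le n$ uses rank at most $(n+1)^d$. It leaves truncation error at most $\sum_{k>n}(b_kd^k)^{1/2}=O(e^{-n})$ for fixed $d$. So case 2 holds with $\gamma=1/d$.

## Appendix B. Proofs of the Supporting Lemmas

### B.1 Proof of Lemma 5.1

For weight decay, the kernel ridge regression weights $a$ minimize $\lambda_j\|a\|^2+\|\phi(z)-\sum_sa_s\phi_s\|^2$, and the corresponding residual is $\lambda_j(\Sigma^t+\lambda_jI)^{-1}\phi(z)$. Comparison with $a=0$ gives $\lambda_j\|a\|^2\le1$.

For SGD, let $v_t=\phi(z)$. For $s=t-1,\dots,1$, let
$$a_s=\eta_s\langle v_{s+1},\phi_s\rangle,\qquad v_s=v_{s+1}-a_s\phi_s.$$
Then $v_1=R_1^t\phi(z)$, which is the second identity. The function $u^s=g-p^s$ obeys $u^{s+1}=u^s-\eta_sK(\cdot,z^s)u^s(z^s)$. Downward induction on $s$ gives
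$$u^t(z)=u^s(z)-\sum_{i=s}^{t-1}a_iu^s(z^i),$$
and $s=1$ is the first identity. For a constant step $\eta\le1$, we have $\|v_s\|^2\le\|v_{s+1}\|^2-a_s^2/\eta$. Summing gives $\|a\|^2\le\eta$. ∎

### B.2 Proof of Lemma 5.2

**SGD.** The posterior variance satisfies
$$\sigma^t(z)^2=\min_a\Big\{\mu\|a\|^2+\Big\|\psi(z)-\sum_sa_s\psi_s\Big\|^2\Big\}.$$
The weights of Lemma 5.1 give $\sigma^t(z)^2\le\mu\eta+F^t(z)=\omega^2+F^t(z)$.

For the second claim, let $\theta$ be a unit eigenvector of $\Sigma^{T+1}$ with eigenvalue $\varsigma$. Put $\theta_t=(R_1^t)^\top\theta$, $b_t=\langle\theta_t,\phi_t\rangle$ and $y_t=\langle\theta,\phi_t\rangle$. Then $\theta_{t+1}=\theta_t-\eta b_t\phi_t$. Since $\eta\|\phi_t\|^2\le1$,
$$\|\theta_{t+1}\|^2\le\|\theta_t\|^2-\eta b_t^2,\qquad\|\theta-\theta_{t+1}\|^2\le\|\theta-\theta_t\|^2+2\eta b_ty_t-\eta b_t^2.$$
The first inequality sums to $\sum_tb_t^2\le1/\eta$. The second sums to $\sum_tb_t^2\le2\sum_tb_ty_t$, so $\sum_tb_t^2\le4\sum_ty_t^2=4\varsigma$.

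Now $b_t=\langle\theta,R_1^t\phi_t\rangle$, and $R_1^t\phi_t$ lies in the range of $\Sigma^{T+1}$. Summing over an eigenbasis of this range, and using $\eta\le1/\mu$ and $\omega^4=\mu\Gamma/T$,
$$\sum_t\|R_1^t\phi_t\|^2\le\frac4\eta\sum_i\min\{1,\eta\varsigma_i\}\le\frac8\eta\sum_i\log\Big(1+\frac{\varsigma_i}\mu\Big)\le\frac{16\Gamma}\eta=16T\omega^2.$$

**Weight decay.** Here $L=I$ and $q^{-2J}=\omega^2$. By the spectral theorem for $\Sigma^t$, the first claim follows from the scalar inequality
$$\frac\mu{\mu+\varsigma}\le4\sum_jc_j\Big(\frac{\lambda_j}{\lambda_j+\varsigma}\Big)^2+q^{-2J},\qquad\varsigma\ge0.$$
This is clear if $\varsigma>\mu q^{2J}$. Otherwise, let $j\ge1$ be the least index with $\varsigma\le\mu q^{2j}$. The left side is then at most $\min\{c_j,\mu/\varsigma\}$. If $\varsigma\le\lambda_j$, the $j$-th term on the right, with its factor $4$, is at least $c_j$. If $\varsigma>\lambda_j$, it is at least $c_j\lambda_j^2/\varsigma^2=\mu^2q^{2j}/\varsigma^2\ge\mu/\varsigma$.

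For the second claim, put $k_t=\langle\phi_t,(\Sigma^t+\lambda_jI)^{-1}\phi_t\rangle\le1$. Then $\|R_j^t\phi_t\|^2\le\lambda_jk_t$, and
$$\sum_tk_t\le2\sum_t\log(1+k_t)=2\log\det(I+\Sigma^{T+1}/\lambda_j)\le4\Gamma.$$
Hence predictor $j$ contributes at most $4c_j\lambda_j\Gamma=4\mu q\Gamma=4T\omega^2$. ∎

### B.3 Proof of Lemma 5.3

We use the following bound (Davidson and Szarek, 2001). If $G$ is $m\times k$ with $k\le m$ and has independent $N(0,1/m)$ entries, then with probability at least $1-2e^{-u^2/2}$ all its singular values lie in
$$\big[1-(\sqrt k+u)/\sqrt m,\ \ 1+(\sqrt k+u)/\sqrt m\big].\tag{B.1}$$

Write $g_i(z)=\xi_i(\psi(z))/\sqrt m$, with $\xi_1,\dots,\xi_m$ independent isonormal processes on $\mathcal H_0$. Let $G$ be the restriction of $(\xi_1,\dots,\xi_m)/\sqrt m$ to $L\Pi\mathcal H$, a space of dimension at most $D$. By (B.1) with $u=\sqrt m/4$, the singular values of $G$ lie in $[1/2,3/2]$, except with probability $2e^{-m/32}$.

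The remainder $g^\perp=g-GL\Pi\phi$ has independent coordinates, each with covariance dominated by that of $\xi_\Pi/\sqrt m$. Adding an independent Gaussian process and applying Jensen's inequality gives $\mathbb E\|g_i^\perp\|_\infty^2\le\tau^2/m$. So $\mathbb E\sup_z\|g^\perp(z)\|\le\tau$. For every unit vector $y$, the variable $\langle y,g^\perp(z)\rangle$ has variance at most $\tau^2/m$. By Gaussian concentration, $\sup_z\|g^\perp(z)\|\le2\tau$, except with probability $e^{-m/2}$.

By (4.2), the total failure probability is at most $\delta/3$. Neither event refers to the data, and the rest of the proof is deterministic.

Fix a sequence, a time $t$, a predictor $j$ and a point $z$. Write $R=R_j^t$ and $e=g(z)-p_j^t(z)$. The weights of Lemma 5.1 satisfy $1+\|a\|_1\le1+\sqrt{T/\mu}\le2\sqrt\kappa$. Therefore
$$\|e-GL\Pi R\phi(z)\|\le4\sqrt\kappa\,\tau,\qquad\|(I-\Pi)R\phi(z)\|\le2\sqrt\kappa\,\tau.$$
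It follows that
$$\|LR\phi(z)\|\le2\|e\|+10\sqrt\kappa\,\tau,\qquad\|e\|\le\tfrac32\|R\phi(z)\|+4\sqrt\kappa\,\tau.$$
Since $\sqrt\kappa\,\tau\le1/(25J\kappa)$, squaring and summing with the weights $c_j\le1$ proves part 1.

For part 2, let $N_j=GL\Pi R\Pi$, so that $\|N_j\|\le3/2$. Then
$$\|e-N_j\phi(z)\|\le4\sqrt\kappa\,\tau+\tfrac32\tau\le\frac1{4J\kappa}.$$
Hence $\big|\|e\|^2-\|N_j\phi(z)\|^2\big|\le1/(J\kappa)$. Take $\Upsilon=\sum_jc_jN_j^\top N_j$. ∎

### B.4 Proof of Lemma 5.4

**The cover.** Consider the functions
$$x\mapsto\max_a\ \mathrm{clip}_{h+1}\big(\langle b,\Pi\phi(x,a)\rangle+\langle\Pi\phi(x,a),A\,\Pi\phi(x,a)\rangle\big),\tag{B.2}$$
where $b\in\Pi\mathcal H$ has norm at most $B\sqrt\kappa$, and $A$ is an operator on $\Pi\mathcal H$ of norm at most $\frac94JB\sqrt\kappa$. Restrict $b$ and $A$ to nets of radius $B/(2\sqrt\kappa)$ in these norms. This gives a deterministic family $\mathcal V_h$ with
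$$|\mathcal V_h|\le(1+4\kappa)^D(1+9J\kappa)^{D^2}\le(10J\kappa)^{2D^2}.$$

Let $h<H$. Comparing the regression objective with its value at zero gives $\|\hat Q_{h+1}^t\|_{\mathcal H_0}\le H\sqrt\kappa\le B\sqrt\kappa$. Take $b=\Pi L^\top\hat Q_{h+1}^t$ and $A=\beta\Upsilon$, with $\Upsilon$ from Lemma 5.3. By that lemma and (5.1), the function (B.2) is within $B\sqrt\kappa\,\tau+2\beta/\kappa\le3B/\sqrt\kappa$ of $V_{h+1}^t$. Hence some $V\in\mathcal V_h$ satisfies
$$\|V-V_{h+1}^t\|_\infty\le4B/\sqrt\kappa.\tag{B.3}$$
For $h=H$ this is trivial, since both functions vanish.

**Concentration.** Let $\varepsilon_s(V)=r_h^s+V(x_{h+1}^s)-\mathbb T_hV(z_h^s)$. For a fixed $V\in\mathcal V_h$, these are conditionally centered and $H$-sub-Gaussian, in a filtration that contains the agent's initialization from the start.

For such noise and predictable features, the self-normalized inequality in Hilbert space (Abbasi-Yadkori, 2012; Whitehouse et al., 2023) states that, with probability at least $1-\delta'$, for all $t$,
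$$\Big\|\sum_{s<t}\psi(z_h^s)\varepsilon_s(V)\Big\|^2_{(\Lambda_h^t)^{-1}}\le H^2\log\det(\Lambda_h^t/\mu)+2H^2\log(1/\delta').$$
The log-determinant is at most $2\Gamma$, because $K-K_0$ is positive semidefinite. Take $\delta'=\delta/(3H|\mathcal V_h|)$ and a union bound over $h$ and $V$. By (4.2), the right side is at most $H^2\mu\le B^2\mu$.

For every $y\in\mathbb R^{t-1}$ we have $\|\sum_s\psi(z_h^s)y_s\|_{(\Lambda_h^t)^{-1}}\le\|y\|$. By (B.3), replacing $V$ with $V_{h+1}^t$ changes the noise vector by at most $8B\sqrt{T/\kappa}=8B\sqrt\mu$ in norm. So $S=\sum_{s<t}\psi(z_h^s)\varepsilon_s(V_{h+1}^t)$ satisfies $\|S\|_{(\Lambda_h^t)^{-1}}\le9B\sqrt\mu$.

By Assumption 4.1, $\mathbb T_hV_{h+1}^t=\langle\theta,\psi(\cdot)\rangle$ with $\|\theta\|\le B$. The ridge formula gives
$$\hat Q_h^t(z)-\mathbb T_hV_{h+1}^t(z)=\langle\psi(z),(\Lambda_h^t)^{-1}(S-\mu\theta)\rangle.$$
Its absolute value is at most $10B\sqrt\mu\,\|\psi(z)\|_{(\Lambda_h^t)^{-1}}=10B\sigma_h^t(z)$. ∎

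### B.5 Proof of Lemma 5.5

Write $u^t=f(\cdot;\vartheta^\star)-f(\cdot;\vartheta^t)$ and $\bar g=u^1/\sqrt{2m}$. Constants $C_d$ depend only on $d$.

**Step I: Coupling.** Given the $2M$ hidden weights of the two networks, the coordinates of $\bar g$ are independent centered Gaussian processes with covariance $K_M/m$. Here $K_M(z,z')$ is the average of $\mathrm{act}(W^\top z)\,\mathrm{act}(W^\top z')$ over those weights.

Let $\mathcal N$ be an $\iota$-net of $\mathcal Z$ with $|\mathcal N|\le(3/\iota)^d$. On $\mathcal N$, generate $\bar g$ and $g$ from common standard Gaussian vectors, using the square roots of the two Gram matrices. Generate everything else from its conditional law. The Powers–Størmer (1970) inequality states that $\|A^{1/2}-A'^{1/2}\|_F^2\le\|A-A'\|_{\rm tr}$ for positive semidefinite $A,A'$. With Gram matrices taken on $\mathcal N$, it gives
$$\mathbb E\sum_{z\in\mathcal N}\|\bar g(z)-g(z)\|^2\le|\mathcal N|^{1/2}\,\mathbb E\|K_M-K_0\|_F\le|\mathcal N|^{3/2}/\sqrt M.$$

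The canonical metric of $K_0$ is at most $\|z-z'\|$. That of $K_M$ is at most $\|z-z'\|$ times the root mean square of the hidden weight norms, a factor whose second moment is one. By Dudley's inequality, both processes have expected oscillation at most $C_d\,\iota\sqrt{\log(3/\iota)}$ at scale $\iota$. Taking $\iota=M^{-1/(3d+4)}$ yields
$$\mathbb E\|\bar g-g\|_\infty\le C_dM^{-1/(3d+4)}\sqrt{\log M},\qquad\mathbb E\|g\|_\infty\le C_d.\tag{B.4}$$

**Step II: The tangent kernel.** Let $\mathcal J(z;\vartheta)$ be the Jacobian of $f$ in $\vartheta$. The $(i,l)$ entry of $\mathcal J(z;\vartheta^1)\mathcal J(z';\vartheta^1)^\top$ is
$$\frac1M\sum_k\Big[\mathbf 1_{i=l}\,\mathrm{act}(W_k^\top z)\,\mathrm{act}(W_k^\top z')+z^\top z'\,U_{ki}U_{kl}\,\mathrm{act}'(W_k^\top z)\,\mathrm{act}'(W_k^\top z')\Big].$$
Its mean is $\mathbf 1_{i=l}K(z,z')$. Both products of activations are 1-Lipschitz functions of $(W_k^\top z,W_k^\top z')$. Symmetrization and the vector contraction inequality (Maurer, 2016) therefore bound the expected uniform deviation by a constant times
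$$\frac1M\,\mathbb E\Big\|\sum_k\epsilon_kW_k\Big\|+\frac1M\,\mathbb E\Big\|\sum_k\epsilon_kU_{ki}U_{kl}W_k\Big\|\le\frac C{\sqrt M},$$
where the $\epsilon_k$ are random signs. Let $\varepsilon_0=\sup_{z,z'}\|\mathcal J(z;\vartheta^1)\mathcal J(z';\vartheta^1)^\top-K(z,z')I\|$ and $\bar U=\max_k\|U_k\|$. Then
$$\mathbb E\,\varepsilon_0\le Cm/\sqrt M,\qquad\mathbb E\,\bar U\le C\sqrt{m\log M}.\tag{B.5}$$
By Markov's inequality, with probability at least $1-\delta$, each of the four quantities in (B.4) and (B.5) is at most $4/\delta$ times its bound. We work on this event.

**Step III: The dynamics.** Let $S=\|u^1\|_\infty$ and $\rho=8T^{3/2}S$. On the ball of radius $\rho$ around $\vartheta^1$, differentiating twice shows that the second derivative of $f(z;\cdot)$ has norm at most $(1+\bar U+\rho)/\sqrt M$. So on this ball the Jacobian differs from its initial value by at most $\varepsilon_1=\rho(1+\bar U+\rho)/\sqrt M$. Take $M$ large enough that $\varepsilon:=\varepsilon_0+4\varepsilon_1\le1/(4T^{3/2})$. Then $\|\mathcal J\|\le2$ on the ball.

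By Lemma 5.1, any composition of at most $T$ linear updates $u\mapsto u-\eta K(\cdot,z^s)u(z^s)$ has norm at most $2\sqrt T$ with respect to the supremum norm. Let $\bar u^t$ be the result of these updates started from $u^1$.

We show by induction that $\|u^t\|_\infty\le4\sqrt TS$. Suppose this holds up to time $t$. Each gradient step so far has length at most $8\sqrt TS$, so $\vartheta^1,\dots,\vartheta^{t+1}$ lie in the ball. For $s\le t$,
$$u^{s+1}(z)=u^s(z)-\eta\,\bar{\mathcal J}(z)\,\mathcal J(z^s;\vartheta^s)^\top u^s(z^s),$$
where $\bar{\mathcal J}(z)$ is the average Jacobian along the step. This differs from the linear update by at most $4\sqrt TS\varepsilon$. Propagating these differences gives
$$\|u^{t+1}-\bar u^{t+1}\|_\infty\le8T^2S\varepsilon\le2\sqrt TS.$$
Since $\|\bar u^{t+1}\|_\infty\le2\sqrt TS$, the induction closes.

Consequently, for every input sequence and every $t\le T$,
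$$\big\|u^t/\sqrt{2m}-(g-p^t)\big\|_\infty\le8T^2S\varepsilon+2\sqrt T\|\bar g-g\|_\infty,\qquad\|g-p^t\|_\infty\le2\sqrt T\|g\|_\infty.$$
By (B.4) and (B.5), $\|\tilde{\mathcal E}^t-\mathcal E^t\|_\infty$ is at most $C_d\,\mathrm{poly}(T,m,1/\delta)\,M^{-1/(3d+4)}\log M$. A polynomial width makes this at most $1/T$ and also meets the requirement on $\varepsilon$. ∎

### B.6 Proof of Lemma 5.6

Only the factors of the final stage act on $\mathrm{span}(e_3,e_4)$. There are at most $T$ of them, and each has least singular value at least $1-\eta/32$. We use $1-u\ge e^{-2u}$ for $0\le u\le1/2$. Since $N\ge T/16$,
$$\|Rv_+\|\ge\tfrac18e^{-\eta T/16}\ge\tfrac18e^{-\eta N}.$$

For the other bound, use coordinates $(x,y)$ on this plane. The factor for $v_\pm$ with step size $64\epsilon$ is
$$(x,y)\mapsto(x,y)-\epsilon(x\pm\rho y)(1,\pm\rho),\qquad\epsilon\le\eta/64.$$
Let $k_1=x+\rho y$ and $k_2=y-\rho x$, so that $(1+\rho^2)y=\rho k_1+k_2$. The factor for $v_+$ multiplies $k_1$ by $1-\epsilon(1+\rho^2)$ and fixes $k_2$. The factor for $v_-$ acts by
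$$k_1\mapsto\big(1-\epsilon(1-\rho^2)\big)k_1+2\epsilon\rho(1-\rho^2)y,\qquad k_2\mapsto(1-2\epsilon)k_2+2\epsilon(1-\rho^2)y.$$
So the cone $\{k_1,k_2\ge0\}$ is invariant. It contains $v_+$, and on it $y\ge0$ and $-\rho^2y\le\rho x\le y$.

The factors act in pairs: first $v_-$ with some $\epsilon_1$, then the earlier $v_+$ with some $\epsilon_2\ge\epsilon_1$. One pair replaces $y$ by
$$\big[\epsilon_1\epsilon_2(1-\rho^2)-(\epsilon_2-\epsilon_1)\big]\rho x+\big[(1-\epsilon_1\rho^2)(1-\epsilon_2\rho^2)-\epsilon_1\epsilon_2\rho^2\big]y\ \ge\ \big[1-(\epsilon_2-\epsilon_1)-3\epsilon_2\rho^2\big]y.$$
The step sizes are nonincreasing, so the differences $\epsilon_2-\epsilon_1$ sum to at most $1/64$. There are at most $T/2$ pairs and $\rho^2T\le n$, so the terms $3\epsilon_2\rho^2$ sum to at most $3\eta n/128$. Starting from $y=\rho/8$, we obtain
$$\|Rv_+\|\ge\frac\rho8\exp\Big(-\frac1{32}-\frac{3\eta n}{64}\Big)\ge\frac\rho8\,e^{-1/32}e^{-\eta n/4}.\qquad∎$$
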